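\documentclass[journal]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Differentially Private Non-Convex Federated Learning without Overfitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A private learning algorithm that reads the same records in every round can make the training gradient small while the population gradient stays large. The known rates reflect this gap. With $N$ records in dimension $d$, smooth non-convex losses admit a training gradient of order $(\sqrt d/N\epsilon)^{2/3}$, but the corresponding population rate is $N^{-1/3}+(\sqrt d/N\epsilon)^{1/2}$. We close the gap by proving the population rate $N^{-1/2}+(\sqrt d/N\epsilon)^{2/3}$, up to logarithmic factors. The first term is optimal, and the second is the training rate. For non-smooth non-convex losses, we reduce the dimension dependence of the population sample complexity from $d$ to $\sqrt d$. Both results come from one theorem: by reweighting the records online, the population means of adaptively chosen vector queries can be released with the Gaussian noise that privacy already requires, plus a root-mean-square error of $\mathcal{O}(\log N/\sqrt N)$. The scheme runs in polynomial time, allows heterogeneous devices, and needs no trusted server.
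\end{abstract}

\section{Introduction}\label{sec:intro}
Federated learning trains a model on records that stay on the devices that collected them. Because the exchanged gradients can expose those records, it is often combined with differential privacy (DP). Hu, Guo and Gong \cite{hu} proposed a scheme built from Gaussian gradient perturbation, secure aggregation and zero-concentrated differential privacy (zCDP), with the aim of preserving the utility of the model when the server is not trusted. For non-convex losses, they bounded the gradient of the \emph{training} loss.

The utility of a model is decided by data that it has not seen, so one wants a bound on the gradient of the \emph{population} loss. Here much less is known. For smooth Lipschitz losses, variance reduction gives a training gradient of $\tO((\sqrt d/N\epsilon)^{2/3})$ \cite{arora,tran}. For the population gradient, Arora et al.\ \cite{arora} obtained
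\begin{equation}\label{eq:old}
\tO\Big(N^{-1/3}+\big(\sqrt d/N\epsilon\big)^{1/2}\Big),
\end{equation}
which has remained the benchmark \cite{liutalwar,xu}.

The difficulty is that privacy and generalization make opposite demands. Privacy is cheapest when every gradient is averaged over the whole dataset. The iterates then depend on every record, and the empirical gradients become biased. Fresh records at each step remove the bias but need more noise, which leads to \eqref{eq:old}. Uniform convergence controls the bias only at a cost of $\sqrt{d/N}$.

We show that the records can be reused and the bias removed. Each record carries a weight, which its device adjusts using the noisy aggregates that the server has already seen. Our contributions are the following.
\begin{itemize}
\item We give a private estimator of the population means of adaptively chosen vector queries. Apart from the privacy noise, its root-mean-square error is $\mathcal{O}(\log N/\sqrt N)$ in every dimension (Theorem~\ref{thm:oracle}). Its total error is within a logarithmic factor of the optimum for queries fixed in advance.
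\item For smooth non-convex losses, we improve both terms of \eqref{eq:old} and obtain
\begin{equation}\label{eq:new}
\tO\Big(N^{-1/2}+\big(\sqrt d/N\epsilon\big)^{2/3}\Big)
\end{equation}
(Theorem~\ref{thm:smooth}). To our knowledge this is new even with a trusted server. For constant $\epsilon$ and $d\ll N$, it also beats the standard non-private rate $N^{-1/3}$.
\item For non-smooth non-convex losses, we obtain a population sample complexity that grows as $\sqrt d$ (Theorem~\ref{thm:nonsmooth}). The earlier bounds \cite{zhang,klt} are at least linear in $d$.
\end{itemize}
Table~\ref{tab:rates} compares the bounds. We do not settle whether the exponent $2/3$ is optimal, a question that arises for the training loss as well.

\begin{table}[t]
\centering
\caption{Records needed to reach stationarity $\alpha$. Logarithms and problem constants are omitted, and $r$ is the Goldstein radius.}
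\label{tab:rates}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{@{}ll@{}}
\toprule
\multicolumn{2}{@{}l}{\emph{Smooth losses}}\\
Training \cite{arora,tran} & $\sqrt d/(\epsilon\alpha^{3/2})$\\
Population \cite{arora} & $\alpha^{-3}+\sqrt d/(\epsilon\alpha^{2})$\\
Population, uniform convergence & $d\alpha^{-2}+\sqrt d/(\epsilon\alpha^{3/2})$\\
Population, this paper & $\alpha^{-2}+\sqrt d/(\epsilon\alpha^{3/2})$\\
Population, lower bound \cite{arora} & $\alpha^{-2}+\sqrt d/(\epsilon\alpha)$\\
\midrule
\multicolumn{2}{@{}l}{\emph{Non-smooth losses}}\\
Population \cite{klt} & $d\alpha^{-2}+d^{3/4}/(\epsilon\sqrt r\alpha^{3/2})$\\
Population, this paper & $\alpha^{-2}+\sqrt d/(\epsilon\sqrt r\alpha^{3/2})$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:pre} recalls zCDP, and Section~\ref{sec:model} sets up the problem. Section~\ref{sec:scheme} describes the scheme. Its privacy and convergence are the subjects of Sections~\ref{sec:privacy} and~\ref{sec:conv}. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:con} lists what remains to be done. The proofs are in the Appendix.

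\section{Preliminaries}\label{sec:pre}
All norms are Euclidean, and $\tO$ hides factors polynomial in $\log N$ and $\log(1/\delta)$. Two datasets are \emph{adjacent} if one is obtained from the other by replacing a single record. A mechanism is $(\epsilon,\delta)$-DP if its output laws $P,P'$ on any adjacent datasets satisfy $P(A)\le e^\epsilon P'(A)+\delta$ for every event $A$.

\begin{definition}[zCDP \cite{bun}]
A mechanism is $\rho$-zCDP if its output densities $p,p'$ on any adjacent datasets satisfy
\begin{equation}\label{eq:zcdp}
\int p'(y)^{\lambda}p(y)^{1-\lambda}\,dy\le e^{\lambda(\lambda-1)\rho}
\quad\text{for all }\lambda>1 .
\end{equation}
It is $\rho$-zCDP \emph{for a given record} if \eqref{eq:zcdp} holds whenever that record is the one replaced.
\end{definition}

\begin{lemma}[\cite{bun}]\label{lem:zcdp}
The following hold, also record by record.
\begin{enumerate}
\item Adding $\mathcal N(0,\sigma^2I_d)$ to a vector that changes by at most $c$ in norm between adjacent datasets is $c^2/(2\sigma^2)$-zCDP.
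\item The zCDP parameters add under adaptive composition and do not increase under post-processing.
\item $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.
\end{enumerate}
\end{lemma}

\section{System Modeling and Problem Formulation}\label{sec:model}

\subsection{Federated Learning System}
There are $n$ devices and one server. Device $i$ holds $m$ records drawn from an unknown distribution $P_i$. All $N=nm\ge2$ records are independent, and the distributions $P_i$ may differ arbitrarily. For a loss $l$, the population objective is
\begin{equation}\label{eq:obj}
f(\theta)=\frac1n\sum_{i=1}^n\E_{\xi\sim P_i}\,l(\theta,\xi),\qquad\theta\in\R^d .
\end{equation}
The goal is an approximate stationary point of $f$. The case $n=1$ is the usual model with a trusted curator.

We describe training as a sequence of queries. A \emph{query of range $B$} is a measurable map $a$ from records to vectors in $\R^d$ of norm at most $B$. The server issues queries $a_1,\dots,a_T$ and wants to estimate
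\begin{equation}
\mu_t=\frac1n\sum_{i=1}^n\E_{\xi\sim P_i}\,a_t(\xi).
\end{equation}
For instance, $a_t=\nabla l(\theta,\cdot)$ gives $\mu_t=\nabla f(\theta)$. The query $a_t$ may be any function of the aggregates released so far and of the server's own random coins. The rule that chooses it may even depend on $P_1,\dots,P_n$.

\subsection{Threat Model}
All parties follow the protocol. The server may pool its view with a fixed set of devices, provided that at least $h\ge1$ devices stay outside this coalition. We protect each record of those remaining devices.

We use secure aggregation \cite{bonawitz} as an ideal primitive that reveals only the sum of the uploaded real vectors, and we ignore quantization. Every device takes part in every round. Our guarantee for $h=1$ holds without secure aggregation.

\section{The Private Federated Learning Scheme}\label{sec:scheme}
We first explain how the queries are answered and then how the model is trained. We describe the case $B=1$. For general $B$, divide each query by $B$ and multiply each answer by $B$.

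\subsection{Protecting the Records with Graded Noise}
Let $J=\lceil\log_4N\rceil$, and assume $m\ge J$. Each device puts $\lfloor m/J\rfloor$ of its records into each of $J$ disjoint groups $S_1,\dots,S_J$, according to their indices. Every group then has $M=n\lfloor m/J\rfloor\ge N/(2J)$ records.

Given a privacy parameter $\rho$, each query is repeated for $R=\lceil M\rho/T\rceil$ rounds, so there are $K=RT$ rounds in all. Set
\begin{equation}\label{eq:params}
\rho_j=\frac{\rho}{4^{j-1}},\qquad
\sigma_j^2=\frac{8K}{M^2\rho_j},\qquad
\eta_j=\frac{M\rho_j}{4K}.
\end{equation}
Write $a^k=a_{\lceil k/R\rceil}$ for the query of round $k$. In that round, record $\xi_u$ has a weight $w_u^k\in[0,2]$, and group $j$ releases
\begin{equation}\label{eq:release}
v_j^k=p_j^k+z_j^k,\qquad p_j^k=\frac1M\sum_{u\in S_j}w_u^k\,a^k(\xi_u),
\end{equation}
where $z_j^k\sim\mathcal N(0,\sigma_j^2I_d)$ is fresh noise. Each group has twice the noise level of the one before it.

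\subsection{Removing Overfitting with Online Reweighting}
Group $1$ has the least noise and supplies the answers. It is also the most exposed: with unit weights, an adaptive query can have a bias of order $\sqrt\rho$ on it. Group $J$ has the opposite properties. Its releases are too noisy to train with, but it is hardly overfitted.

We pass the accuracy of group $J$ down to group $1$. Each group $j<J$ fits its weights to the releases of group $j+1$:
\begin{equation}\label{eq:update}
w_u^{k+1}=\Pi_{[0,2]}\big(w_u^k+\eta_j\ip{a^k(\xi_u)}{v_{j+1}^k-v_j^k}\big)
\end{equation}
for $u\in S_j$, where $\Pi$ denotes projection.

Two facts make this work. First, privacy implies that there are weights close to $1$ that make group $j$ unbiased on all queries at once. The devices cannot compute these weights, but \eqref{eq:update} competes with them. Second, the noise enters \eqref{eq:update} only through an inner product with a vector of norm at most $1$, so its effect does not grow with $d$. Algorithm~\ref{alg:oracle} gives the full procedure.

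\begin{algorithm}[t]
\caption{Private Estimation of Population Means}\label{alg:oracle}
\begin{algorithmic}[1]
\REQUIRE number of queries $T$, privacy parameter $\rho$
\STATE Set $w_u^1=1$ for all $u$; weights in $S_J$ always stay $1$
\FOR{$t=1$ to $T$}
\STATE Server broadcasts the query $a_t$
\FOR{$k=(t-1)R+1$ to $tR$}
\STATE For each $j$, each device sums its own terms of $p_j^k$ and adds noise $\mathcal N(0,(\sigma_j^2/n)I_d)$
\STATE Server obtains $v_1^k,\dots,v_J^k$ by secure aggregation and broadcasts them
\STATE Each device updates its weights by \eqref{eq:update}
\ENDFOR
\STATE Answer with $\hat\mu_t=\frac1R\sum_{k=(t-1)R+1}^{tR}v_1^k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Training the Model}
The server runs $Q$ epochs of $\tau$ steps and sends all its queries to a single execution of Algorithm~\ref{alg:oracle}. We write $\mathrm{Ask}(a)$ for the answer to the query $a$. For smooth losses, the server uses SPIDER \cite{spider} (Algorithm~\ref{alg:smooth}). For non-smooth losses, it uses the online-to-non-convex conversion of \cite{cmo} (Algorithm~\ref{alg:nonsmooth}). The constants $G$, $L$, $r$ and $\eta$ are specified in Section~\ref{sec:conv}, and $g/\|g\|$ means $0$ when $g=0$.

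\begin{algorithm}[t]
\caption{Training with Smooth Losses}\label{alg:smooth}
\begin{algorithmic}[1]
\STATE Start Algorithm~\ref{alg:oracle} with $T=2\tau Q$ and $B=G/\tau$; $\theta\gets\theta^0$
\FOR{each of $Q$ epochs}
\STATE $g\gets$ the sum of $\tau$ calls to $\mathrm{Ask}(\nabla l(\theta,\cdot)/\tau)$
\FOR{each of $\tau$ steps}
\STATE Store $\theta$, and set $\theta'\gets\theta-\frac{G}{\tau L}\,g/\|g\|$
\STATE $g\gets g+\mathrm{Ask}(\nabla l(\theta',\cdot)-\nabla l(\theta,\cdot))$; $\theta\gets\theta'$
\ENDFOR
\ENDFOR
\STATE Output a uniformly random stored point $\hat\theta$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Training with Non-Smooth Losses}\label{alg:nonsmooth}
\begin{algorithmic}[1]
\STATE Start Algorithm~\ref{alg:oracle} with $T=\tau Q$ and $B=G$; $\theta\gets\theta^0$
\FOR{each of $Q$ epochs}
\STATE Store $\theta$, and set $s\gets0$
\FOR{each of $\tau$ steps}
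\STATE Draw $U$ uniformly from $[0,1]$
\STATE $g\gets\mathrm{Ask}(\nabla l(\theta+Us,\cdot))$; $\theta\gets\theta+s$
\STATE $s\gets\Pi_{\{\|\cdot\|\le r/\tau\}}(s-\eta g)$
\ENDFOR
\ENDFOR
\STATE Output a uniformly random stored point $\hat\theta$
\end{algorithmic}
\end{algorithm}

\section{Privacy Analysis}\label{sec:privacy}
The weight of a record depends only on that record and on public values. The records therefore influence one another only through noisy releases, and ordinary composition applies.

\begin{theorem}\label{thm:privacy}
In Algorithm~\ref{alg:oracle}, the sequence of all releases is $\rho_j$-zCDP for every record in $S_j$. The view of a coalition that excludes at least $h$ devices is $(n\rho/h)$-zCDP for every record of those devices. Without secure aggregation, the second claim holds with $h=1$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:privacy}.
\end{IEEEproof}

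Privacy also supplies the weights that \eqref{eq:update} competes with. From now on we work in the following range of parameters. A larger privacy budget can be met by running with a smaller $\rho$.

\begin{assumption}[Parameters]\label{ass:range}
We have $m\ge J$ and $0<\rho\le1/(200\ln N)$.
\end{assumption}

\begin{lemma}[Ideal weights]\label{lem:weights}
Let Assumption~\ref{ass:range} hold and let $T\le2N^3$. Fix the server's coins, and let $Y=(v_j^k)_{j,k}$ be the sequence of all releases. Fix a group $S_j$, list its records as $\xi_1,\dots,\xi_M$, and let $P^{(u)}$ be the law of $\xi_u$. There are positive random variables $w_u^*$, each a function of $(Y,\xi_1,\dots,\xi_u)$, such that
\begin{equation}\label{eq:unbiased}
\E\big[w_u^*\,a^k(\xi_u)\,\big|\,Y,\xi_1,\dots,\xi_{u-1}\big]=\int a^k\,dP^{(u)}
\end{equation}
for every round $k$, and
\begin{equation}\label{eq:moments}
\E(w_u^*-1)^2\le3\rho_j,\qquad \E(w_u^*-2)_+^2\le\rho_j/K .
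\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:weights}.
\end{IEEEproof}

\section{Convergence Analysis}\label{sec:convg}\label{sec:conv}
Our bounds involve a statistical error $\beta$ and a privacy error $\gamma$:
\begin{equation}\label{eq:betagamma}
\beta=\frac{9J}{\sqrt N},\qquad\gamma=\frac{6J\sqrt d}{N\sqrt\rho}.
\end{equation}
The central result says that the answers of Algorithm~\ref{alg:oracle} behave like population means with Gaussian noise added.

\begin{theorem}[Population Accuracy]\label{thm:oracle}
Let Assumption~\ref{ass:range} hold. For any $T\le2N^3$ adaptively chosen queries of range $B$, the answers of Algorithm~\ref{alg:oracle} have the form $\hat\mu_t=\mu_t+b_t+\zeta_t$, where:
\begin{enumerate}
\item $\zeta_t$ is a centered Gaussian vector with $\E\|\zeta_t\|^2\le B^2\gamma^2T$, independent of the records, the server's coins and all noise used for earlier queries;
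\item $\|\mu_t+b_t\|\le2B$, and
\begin{equation}\label{eq:bias}
\frac1T\sum_{t=1}^T\E\|b_t\|^2\le B^2\beta^2 .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:oracle}.
\end{IEEEproof}

For $B=1$, the mean squared error of the answers is thus $\mathcal O(\log^2N)$ times $1/N+dT/(N^2\rho)$. A standard argument shows that only the logarithm can be improved, as long as this error is below a constant.

\begin{proposition}\label{prop:lower}
For all $d$ and $T$ there are $T$ fixed queries of range $1$ with the following property. For $\rho\le1/3$, every $\rho$-zCDP estimator based on $N$ i.i.d.\ records satisfies, for some distribution,
\begin{equation*}
\frac1T\sum_{t=1}^T\E\|\hat\mu_t-\mu_t\|^2\ge c\Big(\frac1N+\min\Big\{1,\frac{dT}{N^2\rho}\Big\}\Big),
\end{equation*}
where $c>0$ is an absolute constant.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
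\end{IEEEproof}

We now apply Theorem~\ref{thm:oracle} to training. The next two assumptions are those under which \eqref{eq:old} was proved.

\begin{assumption}[Bounded gradients and initial gap]\label{ass:lip}
Each $l(\cdot,\xi)$ is continuously differentiable with $\|\nabla l(\theta,\xi)\|\le G$ for all $\theta$. Also $f(\theta^0)-\inf f\le\Delta$ for a known $\Delta>0$.
\end{assumption}

\begin{assumption}[Smoothness]\label{ass:smooth}
Each $\nabla l(\cdot,\xi)$ is $L$-Lipschitz.
\end{assumption}

\begin{theorem}[Convergence for Smooth Losses]\label{thm:smooth}
Let Assumptions~\ref{ass:range}--\ref{ass:smooth} hold. Run Algorithm~\ref{alg:smooth} with $\tau=\lceil\sqrt N\rceil$ and $Q=\min\{N^2,\lceil(\Delta L/(G^2\gamma))^{2/3}\rceil\}$. Then
\begin{equation}\label{eq:smooth}
\E\|\nabla f(\hat\theta)\|\le5G\beta+5(\Delta LG)^{1/3}\gamma^{2/3}+4G\gamma .
\end{equation}
\end{theorem}
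\begin{IEEEproof}
See Appendix~\ref{app:smooth}.
\end{IEEEproof}

Without a smoothness bound, the standard goal is Goldstein stationarity. For $r>0$, let $\|\nabla f(\theta)\|_r$ be the distance from $0$ to the convex hull of $\{\nabla f(\theta'):\|\theta'-\theta\|\le r\}$.

\begin{theorem}[Convergence for Non-Smooth Losses]\label{thm:nonsmooth}
Let Assumptions~\ref{ass:range} and~\ref{ass:lip} hold, and let $r>0$. Run Algorithm~\ref{alg:nonsmooth} with $\tau=N$, $Q=\min\{N^2,\lceil(\Delta/(rG\gamma))^{2/3}\rceil\}$ and $\eta=r/(V\tau^{3/2})$, where $V=G(2+\gamma\sqrt{\tau Q})$. Then
\begin{equation}\label{eq:nonsmooth}
\E\|\nabla f(\hat\theta)\|_r\le3G\beta+3(\Delta G^2/r)^{1/3}\gamma^{2/3}+2G\gamma .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:nonsmooth}.
\end{IEEEproof}

The bound \eqref{eq:nonsmooth} involves no smoothness constant. As in \cite{cmo}, it therefore extends to Lipschitz losses that are not differentiable, by first averaging them over an arbitrarily small ball.

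\begin{corollary}\label{cor:dp}
Let $m\ge J$, $\epsilon\le1$ and $\delta\le1/N$, and treat $G$, $L$ and $\Delta$ as constants. For a suitable $\rho$, both training algorithms are $(\epsilon,\delta)$-DP against the server colluding with up to half of the devices. Algorithm~\ref{alg:smooth} then attains \eqref{eq:new}, and Algorithm~\ref{alg:nonsmooth} attains
\begin{equation*}
\E\|\nabla f(\hat\theta)\|_r=\tO\Big(N^{-1/2}+r^{-1/3}\big(\sqrt d/N\epsilon\big)^{2/3}\Big).
\end{equation*}
With arbitrary collusion and no secure aggregation, the same bounds hold with $nd$ in place of $d$.
\end{corollary}
\begin{IEEEproof}
Take $\rho=h\epsilon^2/(200\,n\ln(1/\delta))$, with $h=\lceil n/2\rceil$ or $h=1$. Assumption~\ref{ass:range} holds. Theorem~\ref{thm:privacy} and Lemma~\ref{lem:zcdp} give $(\epsilon,\delta)$-DP. Now substitute \eqref{eq:betagamma} into \eqref{eq:smooth} and \eqref{eq:nonsmooth}.
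\end{IEEEproof}

Theorem~\ref{thm:smooth} also has a consequence when privacy is not required. With $n=1$ and $\rho=1/(200\ln N)$, it finds an $\alpha$-stationary point from $\tO(\alpha^{-2}+\sqrt d\,\alpha^{-3/2})$ records. For $d\ll\alpha^{-3}$, this is fewer than the $\alpha^{-3}$ records used by SPIDER. For $d\le1/\alpha$, it matches the lower bound $\alpha^{-2}$ up to logarithms. There is no conflict with the $\alpha^{-3}$ lower bound of \cite{arjevani}, which counts gradient evaluations in high dimension.

\section{Related Work}\label{sec:related}
The training rate with exponent $2/3$ is due to Arora et al.\ \cite{arora} and Tran and Cutkosky \cite{tran}. Federated versions appear in \cite{lowy,murata}. The population rate \eqref{eq:old} was extended to second-order stationary points by Liu and Talwar \cite{liutalwar} and to minimax problems by Xu et al.\ \cite{xu}. Lowy, Ullman and Wright \cite{luw} obtained better bounds in some low-dimensional regimes by a warm start, which takes exponential time for general losses. Private non-smooth non-convex optimization was studied by Zhang, Tran and Cutkosky \cite{zhang} and by Kornowski, Liu and Talwar \cite{klt}. Both works build on \cite{cmo}. The descent arguments behind Theorems~\ref{thm:smooth} and~\ref{thm:nonsmooth} are those of \cite{spider} and \cite{cmo}, adapted to biased answers. The new ingredient is Theorem~\ref{thm:oracle}.

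That DP limits overfitting to adaptive queries was shown by Dwork et al.\ \cite{dwork} and sharpened by Bassily et al.\ \cite{bassily}. Zhou et al.\ \cite{zhou} applied this connection to non-convex optimization. These transfer theorems bound the bias of the empirical mean by roughly $\epsilon$. Accuracy $\alpha$ then requires $\epsilon\lesssim\alpha$, and hence more noise. Lyu and Talwar \cite{lyu} proved that this approach is optimal, in a regime with many queries, among mechanisms that are also accurate on the sample. Our answers need not be close to the unweighted sample means. Our guarantee \eqref{eq:bias} is an average over the queries, which is what the optimizers need, whereas \cite{dwork,bassily} bound the largest error.

Several ideas in our estimator have earlier sources. Conditioning on the transcript and studying the posterior law of the records follows Jung et al.\ \cite{jung}. The reusable holdout \cite{holdout} checks an exposed dataset against a protected one. Private multiplicative weights \cite{pmw} fits weights online to noisy answers, though its weights live on the data universe and its target is the sample. The potential argument for \eqref{eq:update} is the classical one for online least squares \cite{clw}. Proposition~\ref{prop:lower} uses the score attack \cite{cai}. What we add is the use of inverse likelihood ratios as the comparator of an online learner, and the chain of groups with graded noise that lets each group correct the next.

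\section{Conclusions}\label{sec:con}
For smooth non-convex losses, the private training rate $(\sqrt d/N\epsilon)^{2/3}$ can be attained on the population at the additional cost of only $\tO(N^{-1/2})$, and no trusted server is needed. The same estimator gives a $\sqrt d$ sample complexity for non-smooth losses.

Two limitations remain. The privacy term in \eqref{eq:new} does not match the lower bound in Table~\ref{tab:rates}. Also, we have optimized the number of records and not the communication: the scheme uses up to $T+N\rho$ rounds, with full participation. The results are theoretical, and the constants have not been tuned for practice.

\appendix

\subsection{Proof of Theorem~\ref{thm:privacy}}\label{app:privacy}
\begin{IEEEproof}
Fix the server's coins and the releases before round $k$. These determine $a^1,\dots,a^k$. By \eqref{eq:update}, each weight $w_u^k$ is then a function of $\xi_u$ alone. Replacing a record in $S_j$ therefore changes one term of $p_j^k$ and leaves the means of the other groups unchanged. Since $\|w_u^ka^k(\xi_u)\|\le2$, the change in $p_j^k$ has norm at most $4/M$. By Lemma~\ref{lem:zcdp}, round $k$ is zCDP for this record with parameter
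\begin{equation*}
\frac{(4/M)^2}{2\sigma_j^2}=\frac{\rho_j}{K}.
\end{equation*}
Composition over the $K$ rounds proves the first claim.

For a coalition, also fix the records and the noise of its devices. Each release of group $j$ still contains independent Gaussian noise of variance at least $h\sigma_j^2/n$ per coordinate. The same calculation gives the parameter $n\rho_j/h\le n\rho/h$.

Without secure aggregation, condition on all earlier messages. Replacing a record affects only the message of its own device for group $j$. This message has noise variance $\sigma_j^2/n$, which gives the parameter $n\rho_j\le n\rho$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:weights}}\label{app:weights}
\begin{IEEEproof}
Given the whole dataset $D$, the sequence $Y$ has a density $q(y\mid D)$. It is a product of Gaussian densities, so it is positive. For $0\le u\le M$, define
\begin{equation*}
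q_u(y)=\E[q(y\mid D)\mid\xi_1,\dots,\xi_u].
\end{equation*}
This is the density of $Y$ given $\xi_1,\dots,\xi_u$. Set
\begin{equation*}
w_u^*=q_{u-1}(Y)/q_u(Y).
\end{equation*}

The records are independent. By Bayes' rule, the law of $\xi_u$ given $(Y,\xi_1,\dots,\xi_{u-1})$ therefore has density $q_u(Y)/q_{u-1}(Y)=1/w_u^*$ with respect to $P^{(u)}$. The query $a^k$ is determined by $Y$, so \eqref{eq:unbiased} follows.

Next, $\E[w_u^*\mid\xi_1,\dots,\xi_u]=\int q_{u-1}=1$. Let $D'$ be $D$ with $\xi_u$ replaced by an independent copy. Then $q_{u-1}(y)=\E[q(y\mid D')\mid\xi_1,\dots,\xi_u]$. For $\lambda>1$, the map $(x,x')\mapsto x'^{\lambda}x^{1-\lambda}$ is jointly convex on $(0,\infty)^2$. Jensen's inequality and Theorem~\ref{thm:privacy} give
\begin{align}
\E(w_u^*)^\lambda&=\E\int q_{u-1}^\lambda\,q_u^{1-\lambda}\nonumber\\
&\le\E\int q(y\mid D')^\lambda q(y\mid D)^{1-\lambda}dy
\le e^{\lambda(\lambda-1)\rho_j}.\label{eq:renyi}
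\end{align}
With $\lambda=2$ we get $\E(w_u^*-1)^2\le e^{2\rho_j}-1\le3\rho_j$, because $\rho_j\le1/3$.

For the tail bound, put $x=1/\rho_j\ge200\ln N$ and $\lambda=(x\ln2)/2\ge2$. Every $w>0$ satisfies $(w-2)_+^2\le4(w/2)^\lambda$. By \eqref{eq:renyi},
\begin{equation*}
\E(w_u^*-2)_+^2\le4e^{\lambda^2/x-\lambda\ln2}=4e^{-x(\ln2)^2/4}\le4e^{-x/9}.
\end{equation*}
We have $xe^{-x/18}\le18/e<7$ and $K\le T+M\rho\le3N^3$. Hence
\begin{equation*}
xK\cdot4e^{-x/9}\le84N^3e^{-x/18}\le84N^{-8}\le1,
\end{equation*}
since $N\ge2$. This is the second bound in \eqref{eq:moments}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}
By scaling, take $B=1$. The server's coins are independent of the records and the noise, so we may fix them when proving \eqref{eq:bias}. Let $\mu^k=\mu_{\lceil k/R\rceil}$, and define
\begin{equation*}
e_j^k=p_j^k-\mu^k,\qquad\mathcal E_j=\frac1K\sum_{k=1}^K\E\|e_j^k\|^2 .
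\end{equation*}
Every group has the same number of records from each device. So, for every $j$,
\begin{equation}\label{eq:balanced}
\frac1M\sum_{u\in S_j}\int a^k\,dP^{(u)}=\mu^k .
\end{equation}
We show that the last group is accurate, and that each group is almost as accurate as the next.

\begin{lemma}\label{lem:base}
$\mathcal E_J\le10/M$.
\end{lemma}
\begin{IEEEproof}
Take the ideal weights of $S_J$, and let $X_u=w_u^*a^k(\xi_u)-\int a^k\,dP^{(u)}$. The actual weights of $S_J$ are $1$, so \eqref{eq:balanced} gives
\begin{equation*}
e_J^k=\frac1M\sum_u(1-w_u^*)\,a^k(\xi_u)+\frac1M\sum_uX_u .
\end{equation*}
By Jensen's inequality and \eqref{eq:moments}, the first term has second moment at most $3\rho_J$. This is at most $3/M$, because $\rho_J\le4\rho/N\le1/M$.

By \eqref{eq:unbiased}, the $X_u$ are martingale differences for the filtration generated by $(Y,\xi_1,\dots,\xi_u)$. They satisfy $\E\|X_u\|^2\le\E(w_u^*)^2\le2$. So the second term has second moment at most $2/M$. Thus $\E\|e_J^k\|^2\le2(3+2)/M$ for every $k$.
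\end{IEEEproof}

\begin{lemma}\label{lem:step}
$\mathcal E_j\le\mathcal E_{j+1}+36/M$ for every $j<J$.
\end{lemma}
\begin{IEEEproof}
Take the ideal weights of $S_j$, and let $\bar w_u=\min\{w_u^*,2\}$. All sums over $u$ run over $S_j$. Define
\begin{align*}
y^k&=v_{j+1}^k-v_j^k,& c_u^k&=\ip{a^k(\xi_u)}{y^k},\\
\Phi_k&=\frac1M\sum_u\E(w_u^k-\bar w_u)^2,& C_k&=\frac1M\sum_u\E(c_u^k)^2 .
\end{align*}
Since $\bar w_u\in[0,2]$, the projection in \eqref{eq:update} does not increase the distance to $\bar w_u$. This holds for every outcome, so it does not matter that $\bar w_u$ depends on later rounds. Therefore
\begin{equation}\label{eq:pot}
\Phi_{k+1}\le\Phi_k+\frac{2\eta_j}M\sum_u\E[(w_u^k-\bar w_u)c_u^k]+\eta_j^2C_k .
\end{equation}

\emph{The quadratic term.} We have
\begin{equation}\label{eq:ysplit}
y^k=(e_{j+1}^k-e_j^k)+(z_{j+1}^k-z_j^k).
\end{equation}
The second bracket has law $\mathcal N(0,5\sigma_j^2I_d)$. It is independent of the records and the earlier rounds, which determine $a^k$, $e_j^k$ and $e_{j+1}^k$. Since $\|a^k(\xi_u)\|\le1$,
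\begin{equation}\label{eq:quad}
C_k\le\E\|e_{j+1}^k-e_j^k\|^2+5\sigma_j^2 .
\end{equation}

\emph{The linear term.} Write $w_u^k-\bar w_u=(w_u^k-w_u^*)+(w_u^*-2)_+$. By the definition of $p_j^k$,
\begin{equation*}
\frac1M\sum_uw_u^kc_u^k=\ip{p_j^k}{y^k}.
\end{equation*}
The vector $y^k$ is a function of $Y$. So \eqref{eq:unbiased} and \eqref{eq:balanced} give
\begin{equation*}
\frac1M\sum_u\E[w_u^*c_u^k]=\E\ip{\mu^k}{y^k}.
\end{equation*}
Subtracting these and using \eqref{eq:ysplit}, we obtain
\begin{multline}\label{eq:lin}
\frac2M\sum_u\E[(w_u^k-w_u^*)c_u^k]=2\E\ip{e_j^k}{e_{j+1}^k-e_j^k}\\
=\E\|e_{j+1}^k\|^2-\E\|e_j^k\|^2-\E\|e_{j+1}^k-e_j^k\|^2 .
\end{multline}
For the remaining part, $2xx'\le x^2+x'^2$ and \eqref{eq:moments} give
\begin{equation}\label{eq:clip}
\frac{2\eta_j}M\sum_u\E[(w_u^*-2)_+\,c_u^k]\le\frac{\rho_j}K+\eta_j^2C_k .
\end{equation}

\emph{Summation.} Insert \eqref{eq:lin}, \eqref{eq:clip} and then \eqref{eq:quad} into \eqref{eq:pot}. The coefficient of $\E\|e_{j+1}^k-e_j^k\|^2$ is $2\eta_j^2-\eta_j$. It is negative, because $K\ge M\rho$ implies $\eta_j\le1/4$. Hence
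\begin{equation*}
\Phi_{k+1}-\Phi_k\le\eta_j\E\big[\|e_{j+1}^k\|^2-\|e_j^k\|^2\big]+10\eta_j^2\sigma_j^2+\frac{\rho_j}K .
\end{equation*}
We have $\Phi_{K+1}\ge0$. Also $\Phi_1\le3\rho_j$, by \eqref{eq:moments} and $|1-\bar w_u|\le|1-w_u^*|$. Sum over $k$, divide by $\eta_jK$ and use \eqref{eq:params}:
\begin{equation*}
\mathcal E_j-\mathcal E_{j+1}\le\frac{4\rho_j}{\eta_jK}+10\eta_j\sigma_j^2=\frac{16}M+\frac{20}M .
\end{equation*}
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:oracle}]
The two lemmas give $\mathcal E_1\le36J/M\le72J^2/N\le\beta^2$. Let $b_t$ and $\zeta_t$ be the averages of $e_1^k$ and $z_1^k$ over the $R$ rounds of query $t$. Then $\hat\mu_t=\mu_t+b_t+\zeta_t$. Jensen's inequality gives $\frac1T\sum_t\E\|b_t\|^2\le\mathcal E_1$, which proves \eqref{eq:bias}. The vector $\mu_t+b_t$ is an average of vectors $p_1^k$, each of norm at most $2$. Finally, $\zeta_t$ consists of fresh noise, and
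\begin{equation*}
\E\|\zeta_t\|^2=\frac{d\sigma_1^2}R=\frac{8dT}{M^2\rho}\le\frac{32J^2dT}{N^2\rho}\le\gamma^2T .
\end{equation*}
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
\begin{IEEEproof}
Put $D=dT$. Let a record $\xi\in\{-1,1\}^D$ have independent coordinates with mean vector $\nu$. Query $t$ returns the $t$-th block of $d$ coordinates, divided by $\sqrt d$. The answers define an estimate $\hat\nu$, and the error in the proposition is $\E\|\hat\nu-\nu\|^2/D$.

Draw the coordinates of $\nu$ independently with density $2\cos^2(\pi x)$ on $[-\frac12,\frac12]$, and let $\psi$ be their joint density. Then $\E\|\nabla\ln\psi(\nu)\|^2=4\pi^2D$. We may assume that $\hat\nu$ lies in the same cube, since projecting onto it does not increase the error. Let $W=\E\|\hat\nu-\nu\|^2$, now also averaged over $\nu$.

The score $s_u$ of record $u$ has coordinates $(\xi_{u,i}-\nu_i)/(1-\nu_i^2)$. Given $\nu$, it is centered with covariance at most $\frac43I_D$. As $\psi$ vanishes on the boundary of the cube, integration by parts gives
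\begin{equation*}
D=\E\ip{\hat\nu-\nu}{\nabla\ln\psi(\nu)}+\sum_{u=1}^N\E\ip{\hat\nu-\nu}{s_u}.
\end{equation*}
By Cauchy--Schwarz, the first term is at most $2\pi\sqrt{DW}$ and the sum is at most $2\sqrt{NDW}$.

For a second bound on the sum, let $\hat\nu'$ be the output when record $u$ is replaced by a fresh copy. The variable $\ip{\hat\nu'-\nu}{s_u}$ has mean $0$ and second moment at most $4W/3$. By \eqref{eq:zcdp} and convexity, the $\chi^2$-divergence of the law of $(\nu,\xi_u,\hat\nu)$ from that of $(\nu,\xi_u,\hat\nu')$ is at most $e^{2\rho}-1\le3\rho$. Cauchy--Schwarz then gives $\E\ip{\hat\nu-\nu}{s_u}\le2\sqrt{\rho W}$. Altogether,
\begin{equation*}
\frac WD\ge\Big(2\pi+2\min\big\{\sqrt N,\;N\sqrt{\rho/D}\big\}\Big)^{-2}.
\end{equation*}
Some $\nu$ has at least this error, which proves the claim.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}
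\begin{IEEEproof}
Let $x=(\Delta L/(G^2\gamma))^{2/3}$, so that
\begin{equation}\label{eq:x}
\frac{\Delta L}{Gx}=G\gamma\sqrt x=(\Delta LG)^{1/3}\gamma^{2/3}.
\end{equation}
If $x>N^2$, this quantity exceeds $G$, because $\gamma\ge1/N$. Then \eqref{eq:smooth} follows from $\|\nabla f\|\le G$. So assume $Q=\lceil x\rceil$.

Each step has length at most $\ell=G/(\tau L)$. All queries therefore have range $B=G/\tau$. Also $T=2\tau Q\le2N^3$, so Theorem~\ref{thm:oracle} applies.

Consider a stored point $\theta$ and the vector $g$ used for the step from it. The population values of the queries summed in $g$ telescope to $\nabla f(\theta)$. Hence $g-\nabla f(\theta)$ is the sum of $b_t+\zeta_t$ over a fixed set of at most $2\tau$ indices from the current epoch. The $\zeta_t$ are independent and centered. Write $\mathrm{avg}$ for the average over the $\tau Q$ stored points. Then
\begin{align}
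\mathrm{avg}\,\E\|g-\nabla f(\theta)\|
&\le\frac1Q\sum_{t=1}^T\E\|b_t\|+B\gamma\sqrt{2\tau T}\nonumber\\
&\le2G\beta+2G\gamma\sqrt Q,\label{eq:track}
\end{align}
where we used $\sum_t\E\|b_t\|\le TB\beta$, a consequence of \eqref{eq:bias}.

For all vectors $g$ and $g'$, we have $\ip{g'}{g/\|g\|}\ge\|g'\|-2\|g-g'\|$. Since $f$ is $L$-smooth, each step satisfies
\begin{equation*}
f(\theta')\le f(\theta)-\ell\|\nabla f(\theta)\|+2\ell\|g-\nabla f(\theta)\|+\frac{L\ell^2}2 .
\end{equation*}
Sum over the $\tau Q$ steps, divide by $\ell\tau Q=GQ/L$ and use \eqref{eq:track}:
\begin{equation*}
\E\|\nabla f(\hat\theta)\|\le\frac{\Delta L}{GQ}+4G\beta+4G\gamma\sqrt Q+\frac G{2\tau}.
\end{equation*}
Now $Q\ge x$, $\sqrt Q\le\sqrt x+1$ and $1/(2\tau)\le\beta$. Together with \eqref{eq:x}, these give \eqref{eq:smooth}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:nonsmooth}}\label{app:nonsmooth}
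\begin{IEEEproof}
Let $x=(\Delta/(rG\gamma))^{2/3}$, so that
\begin{equation}\label{eq:x2}
\frac\Delta{rx}=G\gamma\sqrt x=(\Delta G^2/r)^{1/3}\gamma^{2/3}.
\end{equation}
As before, the claim is trivial if $x>N^2$, so assume $Q=\lceil x\rceil$. Since $T=\tau Q\le N^3$, Theorem~\ref{thm:oracle} applies with $B=G$. It gives $\E\|\hat\mu_t\|^2\le V^2$ and $\E\|\zeta_t\|^2\le V^2$.

Let step $t$ move from $\theta_{t-1}$ to $\theta_t=\theta_{t-1}+s_t$. Then $\mu_t=\nabla f(\theta_{t-1}+U_ts_t)$, where $U_t$ is uniform and independent of $(\theta_{t-1},s_t)$. By the fundamental theorem of calculus,
\begin{equation}\label{eq:ftc}
\E[f(\theta_t)-f(\theta_{t-1})]=\E\ip{\mu_t}{s_t}.
\end{equation}

Fix an epoch, and let sums over $t$ run over its $\tau$ steps. Put $\bar\mu=\frac1\tau\sum_t\mu_t$ and $s^*=-(r/\tau)\,\bar\mu/\|\bar\mu\|$. Every point queried in the epoch lies within distance $r$ of its stored point $\theta$. Hence $\|\nabla f(\theta)\|_r\le\|\bar\mu\|$. We have
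\begin{multline}\label{eq:decomp}
\sum_t\ip{\mu_t}{s_t}=-r\|\bar\mu\|+\sum_t\ip{\hat\mu_t}{s_t-s^*}\\
-\sum_t\ip{\zeta_t}{s_t-s^*}-\sum_t\ip{b_t}{s_t-s^*}.
\end{multline}
We bound the three sums on the right.

The projection in Algorithm~\ref{alg:nonsmooth} does not increase the distance to $s^*$, and the epoch starts with $s=0$. Telescoping $\|s_t-s^*\|^2$ gives
\begin{equation*}
\E\sum_t\ip{\hat\mu_t}{s_t-s^*}\le\frac{r^2}{2\eta\tau^2}+\frac{\eta\tau V^2}2=\frac{rV}{\sqrt\tau}.
\end{equation*}
The step $s_t$ is chosen before $\zeta_t$ is drawn, so $\E\ip{\zeta_t}{s_t}=0$. The $\zeta_t$ are independent and centered, so
\begin{equation*}
\E\sum_t\ip{\zeta_t}{s^*}\le\frac r\tau\,\E\Big\|\sum_t\zeta_t\Big\|\le\frac{rV}{\sqrt\tau}.
\end{equation*}
The last sum in \eqref{eq:decomp} has absolute value at most $(2r/\tau)\sum_t\|b_t\|$.

Add \eqref{eq:decomp} over the $Q$ epochs and take expectations. By \eqref{eq:ftc}, the left side is at least $-\Delta$. Dividing by $rQ$ and using \eqref{eq:bias}, we get
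\begin{align*}
\E\|\nabla f(\hat\theta)\|_r&\le\frac\Delta{rQ}+\frac{2V}{\sqrt\tau}+2G\beta\\
&=\frac\Delta{rQ}+2G\gamma\sqrt Q+\frac{4G}{\sqrt N}+2G\beta .
\end{align*}
Finally, $Q\ge x$, $\sqrt Q\le\sqrt x+1$ and $4/\sqrt N\le\beta$. Together with \eqref{eq:x2}, these give \eqref{eq:nonsmooth}.
\end{IEEEproof}

\end{document}
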